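\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wout}{w_{\mathrm{out}}}
\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Po}{Po}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Limits of Lin--Lu--Yau Ricci Reweighting in the Balanced Two-Block SBM:\\ A Sharp Threshold, Erasure, and Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kotharkar showed that weighting the edges of a balanced two-block stochastic block model by their Lin--Lu--Yau curvature enlarges the eigengap when $np_0^3\gg\log n$, and that further steps preserve the gain at higher densities. We study how far these conclusions extend when $p_1/p_0\in(0,1)$ is fixed, $p_0\to0$ and $b:=np_0p_1\to\infty$.
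The one-step gain has a sharp threshold $b_*=\frac14(\log n-\log\log n+c_*)$, with $c_*$ explicit: for fixed $\varepsilon>0$, the eigengap increases if $b\ge b_*+\varepsilon$ and tends to zero if $b\le b_*-\varepsilon$. Below the threshold all weighted degrees are negative, a sign that cancels in the normalization. Well below it, curvature is asymptotically proportional to the reciprocal of the edge probability, so reweighting erases the leading community signal.
If $b=o(\log n)$, the second eigenvector after one step recovers the communities when $p_0/p_1<2+\sqrt3$, and is asymptotically orthogonal to them when they are stronger.
If $b\le(\frac14-\delta)\log n$, the iterates track a new deterministic recursion for order $b/\log b$ steps. The first step erases the eigengap, the second almost disconnects the two blocks, and the later steps make them the two sides of a nearly bipartite graph.
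\end{abstract}

\section{Introduction}

The curvature of Ollivier \cite{Oll}, in the version of Lin, Lu and Yau (LLY) \cite{LLY}, measures how cheaply the neighborhood of one endpoint of an edge can be transported to that of the other. Edges inside communities tend to have larger curvature, and several clustering methods exploit this \cite{Ni,Sia}. Kotharkar \cite{Kot} analyzed the iteration
\begin{equation}\label{eq:iter}
W^{(0)}=A,\qquad W^{(t+1)}_{xy}=\kappa_{W^{(t)}}(x,y)\,A_{xy}
\end{equation}
in the stochastic block model (SBM), with transport costs measured in the unweighted graph. That paper proves that one step enlarges the eigengap of the normalized Laplacian when $np_0^3\gg\log n$. It also proves that the eigengap is nondecreasing, up to vanishing errors, for $T$ steps when $np_0^{2T+1}\gg\log n$.

Unweighted spectral clustering works at far lower densities, so one may ask whether these hypotheses come only from the proofs. We show that the one-step hypothesis can be weakened down to an explicit threshold, at which the gain turns into a total loss of the eigengap.

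\paragraph{Model.}
There are two blocks of $n$ vertices. Edges are independent, with probability $p_0$ inside a block and $p_1=\theta p_0$ between blocks. Put
\[
\bar p=\frac{p_0+p_1}2,\qquad b=np_0p_1,\qquad r=\frac{p_0-p_1}{p_0+p_1},\qquad r_{\rm curv}=\frac r{1-r+r^2}>r .
\]
Throughout, $\theta\in(0,1)$ is fixed, $p_0\to0$ and $b\to\infty$. The eigengap of $A$ tends to $r$. In the range of \cite{Kot}, that of $W^{(1)}$ tends to $r_{\rm curv}$.

\paragraph{Contributions.} The following hold with high probability.
\begin{itemize}
\item \textbf{A sharp threshold for the one-step gain} (Theorem~\ref{thm:threshold}). Let
\begin{equation}\label{eq:bstar}
b_*=\frac14\Big(\log n-\log\log n+\log\frac{(1-r)^3(1+r)}{(1-r+r^2)^2}\Big).
\end{equation}
For fixed $\varepsilon>0$, the eigengap of $W^{(1)}$ is at least $r_{\rm curv}-o(1)$ if $b\ge b_*+\varepsilon$, and is $o(1)$ if $b\le b_*-\varepsilon$.

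\item \textbf{Failure for strong communities} (Theorem~\ref{thm:strong}). Let $b=o(\log n)$. The second eigenvector of $W^{(1)}$ recovers the blocks if $p_0/p_1<2+\sqrt3$. Otherwise it is asymptotically orthogonal to the community vector, and every minimum bisection of $W^{(1)}$ misclassifies a fraction $\frac12-o(1)$ of the vertices.

\item \textbf{Erasure, separation and reversal} (Theorem~\ref{thm:track}, Corollary~\ref{cor:reverse}). Let $b\le(\frac14-\delta)\log n$ with $\delta>0$ fixed. At steps $t=0,1,2,3,4,\dots$, up to a horizon of order $b/\log b$, the community eigenvalue of the normalized adjacency matrix tends to
\[
r,\quad 0,\quad 1,\quad -1,\quad -1,\quad\dots
\]
The eigengaps therefore tend to $r,0,1,0,0,\dots$.
\end{itemize}

\paragraph{The source of the cancellation.}
A neighbor of $x$ that has no neighbor in $\Gamma(y)\setminus\{x\}$ must travel distance two, which lowers $\kappa(x,y)$. Almost all such vertices lie in the block opposite to $y$, where they have density about $e^{-2b}$. The vertex $x$ has about $np_1$ neighbors in that block if $xy$ is an inner edge, and about $np_0$ if it is a cross edge. Once these vertices greatly outnumber the common neighbors, inner and cross edges receive weights in the ratio $p_1:p_0$. They occur in the ratio $p_0:p_1$, so the two effects cancel.

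\paragraph{Organization.}
Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:curv} expresses curvature through a weighted Hall deficiency and estimates that deficiency. Section~\ref{sec:one} treats one step and Section~\ref{sec:iter} the iteration. The appendix states the standard tools we use.

\paragraph{Scope and non-scope.}
The lower bounds concern the procedure \eqref{eq:iter}. Community recovery itself is easy at these densities. Below $b_*$ all weighted degrees of $W^{(1)}$ are negative, so a version of the procedure that requires nonnegative weights is undefined there. However, the random walk of $W$ is also that of $-W$, and we use this to continue. In the ranges of Theorems~\ref{thm:strong} and~\ref{thm:track} this is the same as reweighting by $|\kappa|$. When we prove that an eigenvector is asymptotically orthogonal to the communities, we do not analyze its sign pattern. We do not treat $b=O(1)$.

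\paragraph{Related work.}
Lin, Lu and Yau \cite{LLY} estimated the curvature of an edge of $G(n,p)$ by matching neighborhoods, and obtained $(1+o(1))p$ for $np^3\gg\log n$. Bhattacharya and Mukherjee \cite{BM} found the constant limits of Ollivier curvature in $G(n,p)$. In our range that limit is zero, whereas reweighting depends on the ratios of the vanishing curvatures. Lin, You and Zhao \cite{LYZ} give a Hall-type curvature formula for bipartite graphs. They obtain positivity on all edges of balanced random bipartite graphs for $np^2\gg\log n$, and of $G(n,p)$ for $np^3\gg\log n$. Micaletto \cite{Mic} gives a general maximum-flow formula for curvature. Our Lemma~\ref{lem:formula} is an approximate form of these known reductions.

That isolated vertices, and then pairs of leaves with a common neighbor, are the main obstructions to matchings in random graphs goes back to \cite{ER,KS,BF}. We need a version for unequal masses with small relative error (Proposition~\ref{prop:def}). Rigorous results on curvature flows for deterministic community graphs appear in \cite{Ni,TLW}. For \eqref{eq:iter}, the closest work is \cite{Kot}, and we know of no earlier published lower bound.

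\section{Preliminaries}\label{sec:prelim}

\subsection{The standing window}

\begin{assumption}\label{ass}
The ratio $\theta=p_1/p_0\in(0,1)$ is fixed, $p_0\to0$, and $b=np_0p_1\to\infty$.
\end{assumption}

This assumption is in force in every statement, and $n$ is large. Positive constants $c,C$ may change from line to line and depend on $\theta$ and on other parameters declared fixed. ``W.h.p.'' means with probability tending to one.

The blocks are $B_1,B_2$, and $\sigma(x)$ is the index of the block of $x$. Let $q_{ij}=p_0$ if $i=j$ and $q_{ij}=p_1$ otherwise. Put
\[
d=n(p_0+p_1),\qquad a=n(p_0^2+p_1^2)=(\theta+\theta^{-1})b .
\]
Then $d\ge\sqrt n$, $dp_0\asymp b$ and $a-2b\ge cb$. Write $\Gamma(x)$ for the neighborhood of $x$, and set $\Gamma_{xy}=\Gamma(x)\cap\Gamma(y)$, $D_x=|\Gamma(x)|$ and $D_{xy}=|\Gamma_{xy}|$. An edge is \emph{inner} if its ends lie in the same block and \emph{cross} otherwise. Given levels $\win,\wout$, the level of the edge $xy$ is denoted $w_{xy}$.

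\subsection{Curvature and Laplacians}

Let $W$ be symmetric and supported on the edges, with degrees $d_x(W)=\sum_yW_{xy}$ and degree matrix $\Deg(W)$. If all edge weights are nonzero and have the same sign, then $P_x(u)=W_{xu}/d_x(W)$ is a probability measure. For an edge $xy$ we then define
\[
\kappa_W(x,y)=\lim_{\alpha\uparrow1}\frac{1-\mathcal W\big(\alpha\delta_x+(1-\alpha)P_x,\ \alpha\delta_y+(1-\alpha)P_y\big)}{1-\alpha},
\]
where $\mathcal W$ is the $1$-Wasserstein distance for the unweighted graph metric. Thus $\kappa_{-W}=\kappa_W$. We write $\kappa=\kappa_A$.

If all degrees of $W$ are positive, let $L(W)=I-\Deg(W)^{-1/2}W\Deg(W)^{-1/2}$; individual weights may have either sign. If all degrees are negative, let $L(W)=L(-W)$. In both cases $L(W)$ is similar to $I-\Deg(W)^{-1}W$ and annihilates the trivial vector $|\Deg(W)|^{1/2}\ones$. Let $\lambda_2\le\lambda_3\le\cdots$ be its eigenvalues on the orthogonal complement of that vector. Put $\gap(W)=\lambda_3-\lambda_2$, and let $\hat v(W)$ be any unit eigenvector for $\lambda_2$ in this complement. A \emph{minimum bisection} is a partition into equal halves that minimizes the crossing weight divided by the total weight.

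\subsection{Contrast}

Let $g=\ones/\sqrt{2n}$ and $f=(\ones_{B_1}-\ones_{B_2})/\sqrt{2n}$. For a bounded sequence $\varrho$ and a sequence $\eta\to0$, we say that $W$ has \emph{contrast $\varrho$ with error $\eta$} if, for some $d_*\ne0$,
\[
\max_x\big|d_x(W)/d_*-1\big|+\big\|W/d_*-gg^\top-\varrho ff^\top\big\|_{\op}=O(\eta).
\]
We call $W$ \emph{aligned} if $|\langle\hat v(W),f\rangle|\to1$. The signs of $\hat v(W)$ then misclassify $o(n)$ vertices, up to a global flip. We call $W$ \emph{misaligned} if $\langle\hat v(W),f\rangle\to0$ and every minimum bisection misclassifies a fraction $\frac12-o(1)$ of the vertices.

\begin{lemma}[Spectral meaning of contrast]\label{lem:spec}
If $W$ has contrast $\varrho$ with error $\eta$, then $\gap(W)=\max(\varrho,0)+O(\eta)$. If also $\eta=o(|\varrho|)$, then $W$ is aligned when $\varrho>0$ and misaligned when $\varrho<0$.
\end{lemma}

\begin{proof}
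The normalized trivial vector $\tilde g$ is within $O(\eta)$ of $g$. Hence $I-L(W)-\tilde g\tilde g^\top=\varrho ff^\top+O(\eta)$ in operator norm. By Weyl's inequality, $1-\lambda_2=\max(\varrho,0)+O(\eta)$ and $1-\lambda_3=O(\eta)$. The claims on $\hat v$ follow from $(1-\lambda_2)\hat v=\varrho\langle f,\hat v\rangle f+O(\eta)$.

Encode a bisection by a vector $\tau\perp g$ with entries $\pm(2n)^{-1/2}$. Its crossing fraction is
\[
\tfrac12\big(1-\tau^\top W\tau/g^\top Wg\big)=\tfrac12\big(1-\varrho\langle\tau,f\rangle^2\big)+O(\eta).
\]
Some bisection has $\langle\tau,f\rangle=O(1/n)$. If $\varrho<0$ and $\eta=o(|\varrho|)$, every minimizer therefore has $\langle\tau,f\rangle=o(1)$.
\end{proof}

\begin{lemma}[Contrast of nearly two-level weights]\label{lem:two}
W.h.p.\ the following holds for all $W$ and all levels. Put $w=\frac{1+r}2\win+\frac{1-r}2\wout$, and suppose that $w\neq0$, $|\win|+|\wout|=O(|w|)$ and
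\[
\max_x\sum_{y\sim x}|W_{xy}-w_{xy}|\le\eta\, d|w|,\qquad\eta\to0 .
\]
Then $W$ has contrast $\big(\frac{1+r}2\win-\frac{1-r}2\wout\big)/w$ with error $\eta+n^{-1/5}$.
\end{lemma}

\begin{proof}
Split $A=A_{\rm in}+A_{\rm out}$ by edge type. By the scalar and matrix Bernstein inequalities, w.h.p.\ both parts are within $O(\sqrt{d\log n})=O(dn^{-1/5})$ of their means, in every row sum and in operator norm. If $\varrho$ is the stated contrast, then
\[
\win\E A_{\rm in}+\wout\E A_{\rm out}=dw\,(gg^\top+\varrho ff^\top)-p_0\win I .
\]
The norm of the symmetric matrix $W-\win A_{\rm in}-\wout A_{\rm out}$ is at most its largest absolute row sum. Take $d_*=dw$.
\end{proof}

In particular, w.h.p.\ $A$ is aligned and $\gap(A)=r+o(1)$.

\section{Curvature and Hall deficiency in the SBM}\label{sec:curv}

\subsection{The local bipartite graph}

For an ordered edge $(x,y)$ put
\[
U=\Gamma(x)\setminus(\Gamma(y)\cup\{y\}),\qquad U'=\Gamma(y)\setminus(\Gamma(x)\cup\{x\}).
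\]
Let $H_{xy}$ be the bipartite graph of edges between $U$ and $U'$, and let $N(\cdot)$ denote neighborhoods in $H_{xy}$. Given $\Gamma(x)$ and $\Gamma(y)$, the edges of $H_{xy}$ are independent with their original probabilities.

Call a pair $x,y$ \emph{typical} if $D_{xy}\le C(b+\log n)$ and $|\Gamma(z)\cap B_i|=(1\pm n^{-1/5})nq_{\sigma(z)i}$ for $z\in\{x,y\}$ and $i=1,2$. By Bernstein's inequality, all pairs are typical with probability $1-O(n^{-10})$. For a typical pair, $U$ and $U'$ each have at most $2d$ vertices, with at least $\theta d/3$ in each block. Fix
\[
M=4/\theta,\qquad\gamma=\theta/(12M).
\]

\begin{lemma}[Expansion]\label{lem:exp}
There is a constant $C_0\ge1$ such that, given typical $\Gamma(x),\Gamma(y)$, the following hold with probability $1-O(n^{-10})$.
\begin{enumerate}
\item[(a)] Any $S\subseteq U$ and $T\subseteq U'$ with $|S|,|T|>\gamma d$ are joined by an edge.
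\item[(b)] $|N(S)\cap B_j|\ge2M|S|$ for $j=1,2$ and all $S\subseteq U$ with $d/b^5\le|S|\le\gamma d$. If $b\ge C_0\log n$, the lower restriction on $|S|$ can be dropped.
\item[(c)] $|N(S)|\ge\sum_{u\in S}(|N(u)|-50)$ for all $S\subseteq U$ with $|S|\le d/b^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p_1d\ge b$, (a) fails with probability at most $16^de^{-\gamma^2bd}$.

If (b) fails for a set of size $s\ge1$, then $N(S)\cap B_j$ lies in a set of $\lfloor2Ms\rfloor\le\theta d/6$ vertices. So $S$ has no edge to at least $\theta d/6$ specified vertices. A union bound over the two sets gives probability at most
\[
\exp\big(Cs\log(ed/s)-\theta bs/6\big).
\]
This is at most $e^{-\theta bs/12}$ if $s\ge d/b^5$, or if $b\ge C_0\log n$ with $C_0$ large. The sum over the relevant $s$ is $O(n^{-10})$, since $d/b^4\gg\log n$ when $b\le C_0\log n$.

For (c), fix $S$ of size $1\le s\le d/b^5$ and let
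\[
X=\sum_{u\in S}|N(u)|-|N(S)|=\sum_{v\in U'}\big(|N(v)\cap S|-1\big)_+ .
\]
The terms of the last sum are independent. Put $z=1/(2dsp_0^2)$. Then $sp_0z\le1$, and $z\ge(d/s)^{1/2}$ because $dp_0\asymp b$. Therefore
\[
\E z^X\le\Big(1+\sum_{j\ge2}\frac{(sp_0)^jz^{j-1}}{j!}\Big)^{2d}\le\exp(2ds^2p_0^2z)=e^s .
\]
So $\Pr(X>50s)\le e^s(s/d)^{25s}$, and (c) fails with probability at most
$\sum_{1\le s\le d/b^5}\big(2e^2(s/d)^{24}\big)^s=O(d^{-24})$.
\end{proof}

\begin{lemma}[Large sets are close]\label{lem:close}
Let $m=\lceil C\log n/b\rceil$ with $C$ large. W.h.p., between any two disjoint sets of $m$ vertices there is a path of length two.
\end{lemma}

\begin{proof}
We have $mp_0\to0$. So each of at least $n$ other vertices is adjacent to both sets with probability at least $(mp_1/2)^2$, independently. The union bound is $(2n)^{2m}e^{-\theta bm^2/4}=o(1)$.
\end{proof}

Let $\mathcal E$ be the event that all pairs are typical, that (a)--(c) hold for all ordered edges, and that the conclusion of Lemma~\ref{lem:close} holds. Then $\Pr(\mathcal E)\to1$.

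\subsection{Deterministic curvature bounds}

For measures $\mu$ on $U$ and $\nu$ on $U'$, define the \emph{deficiency}
\[
\Delta(\mu,\nu)=\max\big\{\mu(S)-\nu(N(S)):\ S\subseteq U,\ |S|\le\gamma d\big\}.
\]
It increases with $\mu$ and decreases with $\nu$. For a weighting $W$, write $\Delta_{xy}=\Delta(P_x,P_y)$, and define $\Delta_{yx}$ by exchanging the roles of $x$ and $y$.

\begin{lemma}[Overlap minus deficiency]\label{lem:formula}
On $\mathcal E$, let $W$ have edge weights of one sign and let $xy$ be an edge. Suppose that all atoms of $P_x$ and $P_y$ are at most $M/d$, and put $\xi=\sum_{z\in\Gamma_{xy}}|P_x(z)-P_y(z)|$. Then
\[
\kappa_W(x,y)=P_x(\Gamma_{xy})-\max(\Delta_{xy},\Delta_{yx})+O(\xi+m/d).
\]
\end{lemma}

\begin{proof}
Let $F$ be the largest mass that can be sent from $P_x|_U$ to $P_y|_{U'}$ along edges of $H_{xy}$. By max-flow min-cut, $F$ is the minimum of $P_x(U\setminus S)+P_y(U'\setminus T)$ over all $S\subseteq U$, $T\subseteq U'$ with no edge between them. By Lemma~\ref{lem:exp}(a), one of these sets has at most $\gamma d$ vertices, so
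\[
F=\min\{P_x(U)-\Delta_{xy},\ P_y(U')-\Delta_{yx}\}.
\]
Put $\omega=P_x(\Gamma_{xy})$. Both $P_x(U)$ and $P_y(U')$ equal $1-\omega+O(\xi+1/d)$. It remains to prove that $\kappa_W(x,y)=F+2\omega-1+O(\xi+m/d)$.

\emph{Upper bound.} Take a minimizing pair $S,T$. Let $\phi$ equal $1$ on $T\cup\{y\}$, $-1$ on $S$, and $0$ elsewhere. No edge joins $S$ to $T\cup\{y\}$, so $\phi$ is $1$-Lipschitz. Also $\phi(y)-\phi(x)=1$. Testing the Wasserstein distance against $\phi$ gives
\[
\kappa_W(x,y)\le1-P_x(S)-P_y(T)+P_x(y)=F+2\omega-1+O(\xi+1/d).
\]

\emph{Lower bound.} Moving the lazy mass along $xy$ shows that $\kappa_W(x,y)\ge1-\mathcal W(P_x,P_y)$. To transport $P_x$ to $P_y$, leave $\min(P_x,P_y)$ in place; its mass is at least $\omega-\xi$. Send mass $F$ at cost one. Then, while some remaining source and target are within distance two, move mass between them until one is exhausted. The final sets of sources and targets are disjoint, so one of them has fewer than $m$ vertices by Lemma~\ref{lem:close}. The mass left is thus at most $mM/d$, and it can be moved through $xy$ at cost three. Hence $\mathcal W(P_x,P_y)\le F+2(1-\omega+\xi-F)+mM/d$.
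\end{proof}

\subsection{Concentration of the deficiency}

Write $\Po(\lambda)$ for a Poisson variable of mean $\lambda$. Different occurrences in a sum are independent. The next bound is uniform in the masses, which will differ by exponentially large factors in Section~\ref{sec:iter}.

\begin{lemma}[Poisson shortfall]\label{lem:poi}
Let $Z=\nu_1\Po(\Lambda_1)+\nu_2\Po(\Lambda_2)$ with $\nu_j>0$. Put $\Lambda=\Lambda_1+\Lambda_2$ and $\Phi(z)=\E(z-Z)_+$. For $z>0$ and $\epsilon\ge0$,
\[
z\Pr(Z\le z)\le(\Lambda+1)\Phi(z),\qquad\Phi(e^\epsilon z)\le e^{(\Lambda+1)\epsilon}\Phi(z).
\]
\end{lemma}

\begin{proof}
Poisson size-biasing and Markov's inequality give
\[
\E[Z;Z\le z]=\sum_j\Lambda_j\nu_j\Pr(z-Z\ge\nu_j)\le\Lambda\Phi(z).
\]
Adding $\Phi(z)$ proves the first bound. Since $\Phi'(z)=\Pr(Z\le z)$ almost everywhere, integration gives the second.
\end{proof}

Call a measure \emph{admissible} if its atoms take one positive value on each block, and the larger value lies in $[1/(2d),M/d]$.

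\begin{proposition}[Single vertices determine the deficiency]\label{prop:def}
Let $b\le C_0\log n$ and condition on typical $\Gamma(x),\Gamma(y)$. Fix admissible $\mu$ on $U$ and $\nu$ on $U'$, with block values $\mu_i,\nu_j$. Put
\[
\Sigma=\sum_{u\in U}\big(\mu(u)-\nu(N(u))\big)_+,\qquad
\psi=\sum_{i}nq_{\sigma(x)i}\,\E\Big(\mu_i-\sum_j\nu_j\Po(nq_{\sigma(y)j}q_{ij})\Big)_+ .
\]
With probability $1-O(n^{-10})$, and with constants independent of $\mu,\nu$,
\begin{align}
0\le\Delta(\mu,\nu)-\Sigma&\le e^{-cb}\psi+\frac{C\log n}{bd},\label{eq:def1}\\
|\Sigma-\psi|&\le C\Big(n^{-1/6}\psi+\sqrt{\frac{\psi\log n}d}+\frac{\log n}d\Big).\label{eq:def2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1 (Poisson approximation).} For $u\in U\cap B_i$, the two counts $|N(u)\cap B_j|$ are independent binomials. Their means are $(1+O(n^{-1/5}))nq_{\sigma(y)j}q_{ij}=O(\log n)$, and their success probabilities are $n^{-1/2+o(1)}$. At values up to $\log^2n$, their point probabilities agree with the Poisson ones to a factor $1+O(n^{-1/6})$. Under both laws, larger values have probability $n^{-\omega(1)}$, while the value $(0,0)$ has probability at least $n^{-C}$. So every nonnegative decreasing function of the two counts has its Poisson expectation, up to a factor $1+O(n^{-1/6})$.

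In particular, $\E\Sigma=(1+O(n^{-1/6}))\psi$. The terms of $\Sigma$ are independent and lie in $[0,M/d]$, so Bernstein's inequality gives \eqref{eq:def2}. The value $(0,0)$ also shows that $\psi\ge ce^{-a}$.

\smallskip\noindent
\emph{Step 2 (weak vertices).} Put
\[
c_1=\min\{\theta/3,\ 1/(6C_0)\},\qquad k=\lceil8(\theta+\theta^{-1})/c_1\rceil .
\]
Call $u\in U$ \emph{weak} if $\nu(N(u)\setminus R)\le\mu(u)$ for some $R\subseteq N(u)$ with $|R|\le k+50$. Let $K$ be the set of weak vertices. Being weak is a decreasing event in the edges at $u$. Deleting the edges from $u$ to a fixed set $R$ multiplies the probability of a configuration by at least $(2p_0)^{-|R|}$. Summing over $R$ gives
\begin{equation}\label{eq:weak}
\Pr(u\in K)\le(Cb)^{k+50}\Pr\big(\nu(N(u))\le\mu(u)\big).
\end{equation}
By Step 1 and Lemma~\ref{lem:poi}, it follows that $\E\mu(K)\le b^C\psi$.

The event on the right of \eqref{eq:weak} allows $u$ at most $2M$ neighbors in the block where $\nu$ is larger. The Poisson mean there is at least $\theta b$, so $\Pr(u\in K)\le e^{-\theta b/2}$. By Harris's inequality, $\sum_{u\in K}(1+|N(u)|)$ has mean at most $Cdbe^{-\theta b/2}$. Truncate its independent terms at $\log^2n$ and apply Hoeffding's inequality with deviation $dn^{-1/5}$. Since $e^{-c_1b}\ge n^{-1/6}$, with probability $1-n^{-\omega(1)}$ we obtain
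\begin{equation}\label{eq:small}
|K|+|N(K)|\le e^{-c_1b}d .
\end{equation}

\smallskip\noindent
\emph{Step 3 (disjoint neighborhoods).} Assume \eqref{eq:small} and Lemma~\ref{lem:exp}(b),(c). Let $K'$ be the set of non-weak vertices of $U$ with more than $k$ neighbors in $N(K)$. We claim that
\begin{equation}\label{eq:reduce}
0\le\Delta(\mu,\nu)-\max_{S\subseteq K}\big[\mu(S)-\nu(N(S))\big]\le\mu(K').
\end{equation}
The first inequality holds because $|K|\le\gamma d$. For the second, sets with $d/b^5\le|S|\le\gamma d$ satisfy $\nu(N(S))\ge\mu(S)$ by (b). For a smaller set $S$, (c) and Hall's theorem give disjoint sets $N_u\subseteq N(u)$, $u\in S\setminus K$, each omitting at most $50$ neighbors. If $u\in S\setminus(K\cup K')$, then $N_u\setminus N(K)$ omits at most $k+50$ neighbors, so its $\nu$-mass exceeds $\mu(u)$. These sets avoid $N(S\cap K)$. Hence
\[
\mu(S)-\nu(N(S))\le\mu(S\cap K)-\nu(N(S\cap K))+\mu(K'),
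\]
which proves \eqref{eq:reduce}.

Order $U$, and let $K''$ be the set of weak vertices that share a neighbor with an earlier weak vertex. The vertices of $K\setminus K''$ have disjoint neighborhoods, so the maximum in \eqref{eq:reduce} is at most $\Sigma+\mu(K'')$. The choice $S=\{u:\mu(u)>\nu(N(u))\}$ shows that it is at least $\Sigma$. Thus
\[
0\le\Delta(\mu,\nu)-\Sigma\le\mu(K')+\mu(K'').
\]

\smallskip\noindent
\emph{Step 4 (the two errors).} Put $\beta=p_0de^{-c_1b}\le e^{-c_1b/2}$. Reveal the sets $N(u)$ in order. As long as the earlier weak vertices have at most $e^{-c_1b}d$ neighbors in total, Harris's inequality bounds the conditional probability of $u\in K''$ by $\beta\Pr(u\in K)$.

For $K'$, condition on $K$ and its incident edges, subject to \eqref{eq:small}. The other neighborhoods remain independent, and each is conditioned on an event of probability at least $\frac12$. Each such vertex lies in $K'$ with probability at most
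\begin{equation}\label{eq:Kprime}
2\beta^k\le2e^{-4a}.
\end{equation}

Set $d\mu(K')/M$ and $d\mu(K'')/M$ to zero when \eqref{eq:small} fails. Each is then stochastically dominated by a sum of independent $[0,1]$-valued variables with mean at most $e^{-c_1b/3}d\psi$. Apply \eqref{eq:tail} with $z=e^{-c_1b/6}d\psi+C\log n/b$. The probability of exceeding $z$ is at most $(e^{1-c_1b/6})^z\le n^{-10}$. This proves \eqref{eq:def1}.
\end{proof}

\section{One-step Ricci reweighting and spectral clustering}\label{sec:one}

\subsection{Corrected population levels}

Let $I_{xy}$ be the number of vertices of $U$ that are isolated in $H_{xy}$. A vertex of $U$ has asymptotic mean degree $a$ if it lies in the block of $y$, and $2b$ otherwise. For $b\le C_0\log n$ and typical neighborhoods, Step 1 above gives
\begin{equation}\label{eq:EI}
\E[I_{xy}\mid\Gamma(x),\Gamma(y)]=(1+O(n^{-1/6}))\,d\,\Big(\frac{1\pm r}2e^{-a}+\frac{1\mp r}2e^{-2b}\Big).
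\end{equation}
In this section, upper signs refer to inner edges and lower signs to cross edges. Define
\begin{equation}\label{eq:levels}
\win=\bar p(1+r^2)-\frac{1-r}2e^{-2b},\qquad
\wout=\bar p(1-r^2)-\frac{1+r}2e^{-2b}.
\end{equation}
The first terms are the levels of \cite{Kot}. Put $h=b+de^{-2b}$. Then $h\ge\frac18\log n$, because $de^{-2b}\ge n^{1/4}$ when $b\le\frac18\log n$. Near the threshold the relevant counts are only of order $\log n$, so we average over the edges at each vertex.

\begin{proposition}[Concentration along every row]\label{prop:rows}
With the levels \eqref{eq:levels}, w.h.p.
\[
\max_x\sum_{y\sim x}|\kappa(x,y)-w_{xy}|=o(h).
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (a counting formula).} W.h.p., uniformly over edges,
\begin{equation}\label{eq:count}
d\,\kappa(x,y)=D_{xy}-\max(I_{xy},I_{yx})+o(h),\qquad D_{xy}+I_{xy}=O(h).
\end{equation}
To see this, apply Lemma~\ref{lem:formula} to $A$. We have $d\xi=O(n^{-1/5}h)$ and $m=o(h)$. If $b\ge C_0\log n$, then $\Delta_{xy}=I_{xy}=0$ by Lemma~\ref{lem:exp}(b).

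Otherwise apply \eqref{eq:def1} with $\mu\equiv1/D_x$ and $\nu\equiv1/D_y$. Here $\psi=O(e^{-2b})$, so $d\Delta_{xy}=d\Sigma+o(h)$. If $J$ vertices of $U$ have degree one in $H_{xy}$, then
\[
\Sigma=I_{xy}/D_x+J\,(1/D_x-1/D_y)_+ .
\]
Both $I_{xy}$ and $J$ are sums of independent indicators. With probability $1-O(n^{-10})$ we have $I_{xy}\le Ch$ and $J\le Cbh$. Thus $d\Sigma=I_{xy}+o(h)$, and a union bound proves \eqref{eq:count}.

\smallskip\noindent
\emph{Step 2 (several edges at one vertex).} The nominal value of $D_{xy}$ is $d\bar p(1\pm r^2)$. That of $I_{xy}$ and $I_{yx}$ is $\frac{1\mp r}2de^{-2b}$. Fix $\epsilon\in(0,1)$ and one of these three statistics. Call $(x,y)$ \emph{bad} if the statistic differs from its nominal value by more than $\epsilon h$.

We claim that, for a large constant $\ell$ and any distinct $x,y_1,\dots,y_\ell$,
\begin{equation}\label{eq:star}
\Pr\big(\text{every }(x,y_i)\text{ is bad}\ \big|\ \text{every }xy_i\text{ is an edge}\big)=O(n^{-3}).
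\end{equation}
Put $Y=\{x,y_1,\dots,y_\ell\}$. The conditioning fixes only $\ell$ edges, so the pairs in $Y$ are still typical with probability $1-O(n^{-10})$.

For the codegrees, reveal $\Gamma(x)$. The counts $|\Gamma_{xy_i}\setminus Y|$ are then independent, and they differ from $D_{xy_i}$ by at most $\ell$. When the block degrees of $x$ are typical, their means are within $o(h)$ of the nominal values. By Bernstein's inequality, all of them deviate by $\epsilon h/2$ with probability at most $(2e^{-c\epsilon^2h})^\ell$. This is at most $n^{-3}$ for large $\ell$.

For the isolated vertices we need only treat $b\le C_0\log n$, since otherwise no edge is bad on $\mathcal E$. Reveal all edges meeting $Y$. Let $R$ be the set of vertices outside $Y$ with at least two neighbors in $Y$. Typicality gives $|R|=O(\log n)$. Delete $R\cup Y$ from $H_{xy_i}$ and call the result $H_i^\circ$. These graphs use disjoint sets of vertex pairs, so they are independent. The number of isolated vertices on either side of $H_i^\circ$ is a sum of independent indicators, with mean as in \eqref{eq:EI}. The same product bound therefore applies to these counts.

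It remains to compare them with the true counts. A vertex that is counted as isolated in exactly one of $H_i^\circ$ and $H_{xy_i}$ is of one of three kinds:
\begin{itemize}
\item it lies in $Y$;
\item it lies in $R$ and has no neighbor on the opposite side of $H_i^\circ$;
\item it is isolated in $H_i^\circ$ and has a neighbor in $R$.
\end{itemize}
On each side, the last two kinds are counted by sums of independent indicators, with means $O(e^{-b}\log n)$ and $O(de^{-2b}p_0\log n)$. Both means are $o(h)$. By \eqref{eq:tail}, each count exceeds $\epsilon h/8$ with probability $n^{-\omega(1)}$. This proves \eqref{eq:star}.

\smallskip\noindent
\emph{Step 3 (averaging).} By \eqref{eq:star}, the expected number of tuples $(x,y_1,\dots,y_\ell)$ forming $\ell$ distinct bad edges is $O(n^{-2}d^\ell)$. A vertex with more than $\epsilon d$ bad edges gives at least $(\epsilon d/2)^\ell$ such tuples. So w.h.p.\ there is no such vertex, for any of the three statistics. By \eqref{eq:count}, every row sum in the proposition is then at most $C\epsilon h$, with $C$ independent of $\epsilon$. Let $\epsilon$ tend to zero slowly.
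\end{proof}

\subsection{The threshold for eigengap gain}

\begin{theorem}[Sharp one-step threshold]\label{thm:threshold}
Under Assumption~\ref{ass}, fix $\varepsilon>0$ and suppose that $|b-b_*|\ge\varepsilon$, with $b_*$ as in \eqref{eq:bstar}. Put
\[
\zeta=\frac{(1-r)\,e^{-2b}}{2(1-r+r^2)\,\bar p}.
\]
W.h.p.\ all degrees of $W^{(1)}$ have the sign of $1-\zeta$, and $W^{(1)}$ has contrast $r_{\rm curv}/(1-\zeta)$ with error $o(1)$. In particular, the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $b\ge b_*+\varepsilon$, then $W^{(1)}$ is aligned and $\gap(W^{(1)})\ge r_{\rm curv}-o(1)>\gap(A)$.
\item[(ii)] If $b\le b_*-\varepsilon$, then all degrees are negative and $\gap(W^{(1)})=o(1)$.
\item[(iii)] In case (ii), $W^{(1)}$ is misaligned if $b_*-b$ is bounded, and has contrast $0$ with error $o(1)$ if $b_*-b\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $b=n\bar p^2(1-r^2)$, we have
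\[
\zeta^2=\frac{\log n}{4b}\,e^{-4(b-b_*)} .
\]
This decreases with $b$, and $\zeta=(1+o(1))e^{-2(b-b_*)}$ when $b-b_*$ is bounded. So $\zeta\le1-c$ in case (i) and $\zeta\ge1+c$ in case (ii). Moreover, $\zeta$ is bounded if $b_*-b$ is bounded, and $\zeta\to\infty$ if $b_*-b\to\infty$.

The levels \eqref{eq:levels} satisfy
\[
w=\tfrac{1+r}2\win+\tfrac{1-r}2\wout=\bar p(1+r^3)(1-\zeta),\qquad
\tfrac{1+r}2\win-\tfrac{1-r}2\wout=\bar p\,r(1+r).
\]
The terms in $e^{-2b}$ cancel exactly in the second identity. Also
\[
d|w|\asymp d\bar p(1+\zeta)\asymp h,\qquad|\win|+|\wout|=O(h/d).
\]
Proposition~\ref{prop:rows} and Lemma~\ref{lem:two} now give the degrees and the contrast. Lemma~\ref{lem:spec} gives (i)--(iii).
\end{proof}

\begin{remark}[Ordering of eigenvalues]
Just above $b_*$ the contrast $\varrho$ exceeds one, and $L(W^{(1)})$ has a negative eigenvalue. If the trivial eigenvalue is kept in the ordering, then $\lambda_3-\lambda_2=\min\{\max(\varrho,0),1\}+o(1)$. The threshold for eigengap gain is the same under this convention.
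\end{remark}

\subsection{The residual contrast}

When the contrast tends to zero, the eigenvector can still depend on the sign of what remains. A \emph{cherry} is a pair of distinct vertices $u,u'\in U$ with $N(u)=N(u')=\{v\}$ for some $v$.

\begin{lemma}[Second-order expansion]\label{lem:second}
If $b=o(\log n)$, then w.h.p., uniformly over edges,
\[
-\kappa(x,y)=\frac{1\mp r}2e^{-2b}+\frac{1\pm r}2e^{-a}+\Big(\frac{\theta^{\pm1}}2+o(1)\Big)b^2e^{-4b}.
\]
\end{lemma}

\begin{proof}
Every fixed negative power of $n$ is $o(e^{-4b})$. Let
\[
\Delta^0=\max\{|S|-|N(S)|:\ S\subseteq U,\ |S|\le\gamma d\}.
\]
On $\mathcal E$ we have $\Delta_{xy}=\Delta^0/d+O(n^{-1/5})$, and Lemma~\ref{lem:formula} gives $-\kappa(x,y)=\max(\Delta_{xy},\Delta_{yx})+O(\log n/d)$. Condition on typical neighborhoods. Changing one set $N(u)$ changes $\Delta^0$ by at most one, since $u$ can be dropped from a maximizer. By the bounded differences inequality, $|\Delta^0-\E\Delta^0|\le dn^{-1/5}$ with probability $1-n^{-\omega(1)}$. It suffices to show that $\E\Delta^0/d$ has the stated expansion.

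Use the proof of Proposition~\ref{prop:def} with $\mu\equiv\nu\equiv1/d$. By \eqref{eq:reduce} and \eqref{eq:Kprime},
\[
\E\Delta^0=\E\max_{S\subseteq K}\big(|S|-|N(S)|\big)+O(de^{-8b}).
\]
By \eqref{eq:weak}, $\Pr(u\in K)\le b^Ce^{-2b}$. Join two weak vertices if they share a neighbor in $H_{xy}$. The maximum above is additive over the resulting components. A component with at most two vertices contributes one if it is an isolated vertex of $H_{xy}$ or a cherry, and zero otherwise. All vertices of degree at most one are weak.

Let $Q$ count the connected triples of weak vertices. The larger components contain at most $3Q$ vertices and at most $3Q$ cherries. So the maximum is within $3Q$ of $I_{xy}$ plus the number of cherries. A triple is connected through either two common neighbors or one, and Harris's inequality gives
\[
\E Q\le Cd^3(b^Ce^{-2b})^3(d^2p_0^4+dp_0^3)=o(de^{-4b}).
\]

Finally we count cherries. The set $U$ has $(1+o(1))nq$ vertices in the block opposite to $y$, where $q=p_1$ for an inner edge and $q=p_0$ for a cross edge. The expected number of cherries among them is asymptotic to
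\[
\tfrac12(nq)^2e^{-4b}\,(np_0p_1^2+np_1p_0^2)=\tfrac12\theta^{\pm1}db^2e^{-4b}.
\]
The other cherries contribute $O(db^2e^{-a-2b})=o(de^{-4b})$. Adding \eqref{eq:EI} completes the proof.
\end{proof}

\begin{theorem}[Strong communities are lost]\label{thm:strong}
Under Assumption~\ref{ass}, let $b=o(\log n)$. W.h.p.\ $W^{(1)}$ is aligned if $p_0/p_1<2+\sqrt3$, and misaligned if $p_0/p_1\ge2+\sqrt3$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:two} with the levels of Lemma~\ref{lem:second}. Here $-w\sim\frac{1-r^2}2e^{-2b}$. Since $(1+r)\theta=1-r$, the contrast is
\[
\varrho=(1+o(1))\,\frac{2r\,e^{2b}}{1-r^2}\Big(e^{-a}-\frac12b^2e^{-4b}\Big),
\]
with error $o(b^2e^{-2b})$. The first term dominates if $a/b=\theta+\theta^{-1}<4$, that is, if $1/\theta<2+\sqrt3$. Otherwise the second term dominates. In both cases $|\varrho|\ge cb^2e^{-2b}$, so Lemma~\ref{lem:spec} applies.
\end{proof}

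\section{Finite horizon iterated Ricci reweighting}\label{sec:iter}

\subsection{The benchmark recursion below the threshold}

Suppose cross edges weigh $s$ times as much as inner edges. The idealized walk $\bar P_x$ gives mass $1/(np_0+snp_1)$ to each neighbor in the block of $x$, and $s$ times this mass to each other neighbor. The larger of the two masses lies in $[1/d,\,2/(\theta d)]$. Put
\[
X_s=\Po(b/\theta)+s\Po(\theta b),\qquad Y_s=\Po(b)+s\Po(b).
\]
For $(\mu,\nu)=(\bar P_x,\bar P_y)$, the quantity $\psi$ of Proposition~\ref{prop:def} equals, according to the edge type,
\begin{equation}\label{eq:psi}
\psi_{\rm in}(s)=\frac{\E(1-X_s)_++\theta\,\E(s-Y_s)_+}{1+\theta s},\qquad
\psi_{\rm out}(s)=\frac{\E(1-Y_s)_++\theta\,\E(s-X_s)_+}{1+\theta s}.
\end{equation}
Starting from $\win^{(0)}=\wout^{(0)}=1$, define
\begin{equation}\label{eq:rec}
s_t=\wout^{(t)}/\win^{(t)},\qquad\win^{(t+1)}=-\psi_{\rm in}(s_t),\qquad\wout^{(t+1)}=-\psi_{\rm out}(s_t).
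\end{equation}

\begin{lemma}[The benchmark orbit]\label{lem:orbit}
As $b\to\infty$,
\[
s_1=\theta^{-1}+o(1),\qquad b^{-C}\le s_2\le C/b,\qquad s_3\ge e^{cb},
\]
and $s_t=(1+O(1/b))e^{(1-\theta)b}$ uniformly in $t\ge4$. Moreover, $\psi_{\rm in}(s_t),\psi_{\rm out}(s_t)\ge b^{-C}e^{-2b}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
At $s_0=1$ we get $s_1=(e^{-2b}+\theta e^{-a})/(e^{-a}+\theta e^{-2b})\to1/\theta$.

Take $s=s_1$, which is bounded and exceeds $1+c$. Then $\E(1-X_s)_+=e^{-a}$, $\E(1-Y_s)_+=e^{-2b}$ and $\E(s-X_s)_+\le b^Ce^{-a}$. Also
\[
\E(s-Y_s)_+=e^{-2b}\sum_{j\ge0}(s-j)_+\frac{b^j}{j!},
\]
and the sum lies between $(s-1)b$ and $b^C$. This gives the bounds on $s_2$.

Take $s=s_2<1$ and put $Q=\sum_{j\ge0}(1-sj)_+b^j/j!$. Then
\[
\E(1-Y_s)_+=e^{-2b}Q,\qquad\E(1-X_s)_+\le e^{-a}Q,\qquad\E(s-Y_s)_+=se^{-2b}.
\]
Choose $j=\lfloor c'b\rfloor$ with a constant $c'\le\frac12$ so small that $sj\le\frac12$. Then $Q\ge\frac12(b/j)^j\ge2^{j-1}$. Hence $1/s_3\le e^{2b-a}+1/Q\le e^{-cb}$.

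For any $s\ge b^2$ we have $\E(1-X_s)_+,\E(1-Y_s)_+\le e^{-2b}$, while
\[
\E(s-X_s)_+=(1+O(1/b))se^{-\theta b},\qquad\E(s-Y_s)_+=(1+O(1/b))se^{-b}.
\]
The next ratio is therefore $(1+O(1/b))e^{(1-\theta)b}$, which again exceeds $b^2$. Both quantities in \eqref{eq:psi} are at least $e^{-b}/2$ in this range.

For $t\le2$ we have $b^{-C}\le s_t\le C$. The event $Y_s=0$ then gives the stated lower bounds on $\psi_{\rm in}$ and $\psi_{\rm out}$.
\end{proof}

\subsection{Iterate tracking and reversal}

\begin{theorem}[Tracking below the threshold]\label{thm:track}
Under Assumption~\ref{ass}, fix $\delta\in(0,\frac14)$ and let $b\le(\frac14-\delta)\log n$. There is $c=c(\theta,\delta)>0$ such that the following holds w.h.p. For all $1\le t\le t_n:=\lfloor cb/\log b\rfloor$, the iterate $W^{(t)}$ is defined, and on every edge
\[
W^{(t)}_{xy}=\big(1+O(e^{-cb})\big)\,w^{(t)}_{xy}<0,
\]
where the levels are given by \eqref{eq:rec}.
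\end{theorem}

\begin{proof}
Define $\epsilon_0=0$ and $\epsilon_{t+1}=C_2b\epsilon_t+e^{-c_2b}$, with $C_2$ large and $c_2$ small. Then $\epsilon_t\le(2C_2b)^te^{-c_2b}\le e^{-c_2b/2}$ for $t\le t_n$, provided $c$ is small. We prove by induction that on every edge
\begin{equation}\label{eq:ind}
e^{-\epsilon_t}\le W^{(t)}_{xy}/w^{(t)}_{xy}\le e^{\epsilon_t}.
\end{equation}

We first specify the event on which this holds. For each $t<t_n$, put $\epsilon=2\epsilon_t+2n^{-1/5}$ and take $\bar P$ with $s=s_t$. The two pairs
\[
(e^{-\epsilon}\bar P_x,\ e^{\epsilon}\bar P_y),\qquad(e^{\epsilon}\bar P_x,\ e^{-\epsilon}\bar P_y)
\]
are admissible and have deterministic block values. By a union bound, w.h.p.\ $\mathcal E$ holds and Proposition~\ref{prop:def} holds for both pairs, all ordered edges and all $t<t_n$. The rest of the argument is deterministic.

The case $t=0$ of \eqref{eq:ind} is trivial. Assume it at time $t$. By typicality, the true walks satisfy $e^{-\epsilon}\bar P_z\le P_z\le e^\epsilon\bar P_z$ at every vertex $z$. Monotonicity of the deficiency gives
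\[
\Delta(e^{-\epsilon}\bar P_x,e^{\epsilon}\bar P_y)\le\Delta_{xy}\le\Delta(e^{\epsilon}\bar P_x,e^{-\epsilon}\bar P_y).
\]
Write $\psi=|w^{(t+1)}_{xy}|$. By Lemma~\ref{lem:poi}, the Poisson quantities of the two bounding pairs are $e^{O(b\epsilon)}\psi$, and $b\epsilon=o(1)$. By Lemma~\ref{lem:orbit},
\[
d\psi\ge\sqrt n\,b^{-C}e^{-2b}\ge n^\delta .
\]
Since $b\le\log n$, all errors in \eqref{eq:def1} and \eqref{eq:def2} are $O(e^{-c_3b}\psi)$ for some $c_3=c_3(\theta,\delta)>0$. The same estimates apply to $\Delta_{yx}$, with the same $\psi$. In Lemma~\ref{lem:formula}, the overlap and the error term are both $O(\log n/d)$. After decreasing $c_3$ if necessary, we obtain
\[
W^{(t+1)}_{xy}=-\psi\,\big(1+O(b\epsilon_t+e^{-c_3b})\big).
\]
The implied constant does not depend on $t$, $C_2$ or $c_2$. Taking $c_2=c_3/2$ and $C_2$ large proves \eqref{eq:ind} at time $t+1$.
\end{proof}

\begin{corollary}[Erasure, separation and reversal]\label{cor:reverse}
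Under the hypotheses of Theorem~\ref{thm:track}, w.h.p.\ the contrast and eigengap of $W^{(t)}$ are as follows, up to $o(1)$ uniformly in $t$:
\[
\begin{array}{l|cccc}
&t=0&t=1&t=2&3\le t\le t_n\\\hline
\text{contrast}&r&0&1&-1\\
\text{eigengap}&r&0&1&0
\end{array}
\]
The iterate $W^{(2)}$ is aligned. For $3\le t\le t_n$, the iterate $W^{(t)}$ is misaligned, and cross edges carry a fraction $1-o(1)$ of its weight.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:track} and Lemma~\ref{lem:two}, the contrast is $(1-\theta s_t)/(1+\theta s_t)$ with error $o(1)$. Cross edges carry a fraction $\theta s_t/(1+\theta s_t)+o(1)$ of the weight. Apply Lemmas~\ref{lem:orbit} and~\ref{lem:spec}.
\end{proof}

\begin{remark}[Sharpness]
Neither the positive benchmark recursion of \cite{Kot} nor its eigengap monotonicity extends to this range. The constant $\frac14$ in Theorem~\ref{thm:track} and Corollary~\ref{cor:reverse} cannot be raised: for $b\ge\frac14\log n$, Theorem~\ref{thm:threshold} gives $W^{(1)}$ positive degrees and contrast $r_{\rm curv}+o(1)$.
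\end{remark}

\section{Appendix}

We use the following standard results.

\paragraph{Scalar concentration \cite{BLM}.}
Let $X$ be a sum of $N$ independent $[0,1]$-valued variables, and let $z>0$. Bernstein's and Hoeffding's inequalities bound $\Pr(|X-\E X|\ge z)$ by $2\exp(-z^2/(2\E X+2z/3))$ and by $2\exp(-2z^2/N)$, respectively. The bounded differences inequality extends the second bound to any function of $N$ independent variables that changes by at most one when one variable changes. The Chernoff bound also gives
\begin{equation}\label{eq:tail}
\Pr(X\ge z)\le(e\,\E X/z)^z .
\end{equation}

\paragraph{Harris's inequality \cite{Har}.}
If $F$ is an increasing and $G$ a decreasing function of finitely many independent Bernoulli variables, then $\E FG\le\E F\,\E G$.

\paragraph{Hall's theorem with demands.}
Let $S_0$ be a set on one side of a bipartite graph, with integer demands $k_u\ge0$. If $|N(S)|\ge\sum_{u\in S}k_u$ for all $S\subseteq S_0$, then there are disjoint sets $N_u\subseteq N(u)$ with $|N_u|=k_u$. This is Hall's theorem applied to $k_u$ copies of each $u$.

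\paragraph{Matrix bounds.}
Consider a symmetric $2n\times2n$ matrix whose entries on and above the diagonal are independent, centered, bounded by one in absolute value, and of variance at most $p_0$. If $np_0\ge\log n$, the matrix Bernstein inequality \cite{Tro} bounds its norm by $O(\sqrt{np_0\log n})$ w.h.p. Weyl's inequality states that adding a symmetric matrix $E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|E\|_{\op}$.

\end{document}
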